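\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\title{Convergence of Joint Posterior Maximization\\ by a Single Compactness Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The JPMAP algorithm of Gonz\'alez, Almansa and Tan restores an image by alternating a local descent in the latent variable of an autoencoder with an exact minimization in the image variable. Their main theorem states that its accumulation points are stationary. We give a simpler proof. The image updates that \emph{end} at a gradient of norm at least $\varepsilon$ form a compact set, and each of them strictly lowers the energy, so only finitely many can occur. The proof extracts no subsequences and uses no convexity. It also bounds the number of these updates uniformly over all runs with the same initial energy, and it allows the latent descent to stop at a positive tolerance.
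\end{abstract}

\section{Introduction}

Suppose that an image $x\in\R^d$ is to be recovered from an observation $y$ with negative log-likelihood $F(x,y)$. A variational autoencoder \cite{KW} supplies a prior through a Gaussian latent variable $z\in\R^l$ and a decoder density $p_\theta(x\,|\,z)$. The most probable pair $(x,z)$ given $y$ then minimizes the energy
\begin{equation}\label{eq:energy}
J_1(x,z)=F(x,y)-\log p_\theta(x\,|\,z)+\tfrac12\|z\|^2 .
\end{equation}
The JPMAP algorithm of Gonz\'alez, Almansa and Tan \cite{GAT} updates $z$ and $x$ in turn. Its $x$-step is an exact minimization. Its $z$-step only reaches a stationary point of a non-convex subproblem, without raising the energy.

\paragraph{Exact alternate minimization.}
When both subproblems are solved globally, convergence is classical. See Grippo and Sciandrone \cite{GS}, Tseng \cite{Tseng}, and Gorski \emph{et al.} \cite{GPK} for bi-convex energies. The first version of JPMAP \cite{GADMT} was analyzed in this setting, by assuming that the latent descent finds a global minimizer.

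\paragraph{Quantitative conditions.}
With proximal terms, as in Attouch \emph{et al.} \cite{ABRS}, or with strong convexity, the energy decrease controls the squared step length. For a hierarchical variant of JPMAP, Prost \emph{et al.} \cite{PHAP} obtain convergence by assuming that the autoencoder is a contraction.

\paragraph{Focus of this work.}
The convergence proposition in \cite[Section 2.4]{GAT} assumes neither global optimality in $z$ nor such a quantitative condition. We prove that proposition in full. The simplest earlier proof that we know of at this level of generality is the original one.

\subsection{Alternate minimization meets compactness}\label{sec:old}

The difficulty is that the two partial gradients vanish at different points: $\nabla_zJ_1$ at $(x_n,z_{n+1})$, and $\nabla_xJ_1$ at $(x_{n+1},z_{n+1})$. The proof in \cite{GAT} reconciles them in six steps.
\begin{enumerate}
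\item[(i)] Coercivity bounds both sequences of points.
\item[(ii)] Two nested extractions give two limits, $(\hat x^*,z^*)$ and $(x^*,z^*)$.
\item[(iii)] One first-order condition is carried to each limit.
\item[(iv)] Convexity shows that $x^*$ minimizes $J_1(\cdot,z^*)$.
\item[(v)] The two energy sequences interlace, so $\hat x^*$ is also a minimizer.
\item[(vi)] Uniqueness of the minimizer gives $\hat x^*=x^*$.
\end{enumerate}

\subsection{Proposed method: counting the steps that end at a large gradient}

We keep the two ingredients behind (i) and (vi), coercivity and uniqueness, but apply them to a single $x$-step. Steps (ii)--(v) are replaced by one use of the fact that a positive continuous function on a compact set has a positive lower bound. There are then no limit points to construct or compare.

This device is old. It appears in the textbook proof of Lyapunov's stability theorem \cite[Chapter 4]{Khalil}. Describing an algorithm by closed conditions goes back to Zangwill \cite{Zangwill}, and uniform decrease near non-stationary points underlies Polak's framework \cite{Polak}. Those two frameworks ask for a decrease whenever an iteration \emph{starts} at a non-stationary point, which JPMAP does not guarantee (Section~\ref{sec:output}). Our observation is that a decrease is guaranteed whenever an iteration \emph{ends} at such a point, and that this suffices. No result from the works cited above is used in the proof.

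Section~\ref{sec:main} recalls the algorithm and proves the proposition. Section~\ref{sec:examples} gives examples that explain the form of the proof but are not needed for it. Section~\ref{sec:conclusion} concludes.

\section{From Strict Decrease to Stationarity}\label{sec:main}

\subsection{Alternate Joint Posterior Maximization}

The particular form \eqref{eq:energy} plays no role. We take any function $J_1:\R^d\times\R^l\to\R$ with the following properties. All norms are Euclidean.

\begin{assumption}\label{ass}
The function $J_1$ is of class $C^1$ and tends to $+\infty$ at infinity. For each $z$, the function $J_1(\cdot,z)$ has exactly one global minimizer.
\end{assumption}

This is Assumption~2 of \cite{GAT} without the convexity of $J_1(\cdot,z)$. The following scheme includes the algorithm analyzed there, called the ``faster version''.

\begin{algo}[JPMAP]\label{alg}
Fix $(x_0,z_0)$ and an integer $n_2\ge0$. At an iteration $n<n_2$, any proposal with energy below $J_1(x_n,z_n)$ may be accepted as $(x_{n+1},z_{n+1})$. Every other iteration is \emph{regular}: it chooses $z_{n+1}$ and then $x_{n+1}$ so that
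\begin{gather}
\nabla_zJ_1(x_n,z_{n+1})=0,\qquad J_1(x_n,z_{n+1})\le J_1(x_n,z_n),\label{eq:z}\\
J_1(x_{n+1},z_{n+1})\le J_1(w,z_{n+1})\quad\text{for all } w\in\R^d.\label{eq:x}
\end{gather}
\end{algo}

In \cite{GAT} the proposals come from the encoder, and \eqref{eq:z} is precisely the specification of the inner gradient descent. As in that paper, $n_2$ is finite.

\subsection{Convergence}

\begin{proposition}[Convergence of Algorithm~\ref{alg}; cf.\ \cite{GAT}]\label{prop}
Under Assumption~\ref{ass}, every run of Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item The energies $E_n=J_1(x_n,z_n)$ are non-increasing and have a finite limit $E_\infty$.
\item The iterates $(x_n,z_n)$ have an accumulation point.
\item At each accumulation point, $J_1=E_\infty$ and $\nabla J_1=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
No iteration raises the energy, so the iterates stay in the compact set $\{J_1\le E_0\}$. Since $J_1$ is continuous, this gives 1, 2 and the first half of 3. Since $\nabla J_1$ is continuous, it remains to show that $\nabla J_1(x_n,z_n)\to0$.

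Fix $\varepsilon>0$. Let $K$ be the set of triples $(u,x,z)$, thought of as $x$-steps from $(u,z)$ to $(x,z)$, such that
\begin{equation}\label{eq:K}
\begin{aligned}
&J_1(u,z)\le E_0, &\qquad& \nabla_zJ_1(u,z)=0,\\
&J_1(x,z)\le J_1(w,z)\ \text{ for all } w, && \|\nabla J_1(x,z)\|\ge\varepsilon .
\end{aligned}
\end{equation}
These conditions are closed, and they put $(u,z)$ and $(x,z)$ in $\{J_1\le E_0\}$. Hence $K$ is compact.

On $K$ we have $u\ne x$, since otherwise both partial gradients would vanish at $(x,z)$. As $x$ is the only minimizer of $J_1(\cdot,z)$, the continuous function $J_1(u,z)-J_1(x,z)$ is positive on $K$. It is therefore bounded below on $K$ by some $\delta>0$.

If $n\ge n_2$ and $\|\nabla J_1(x_{n+1},z_{n+1})\|\ge\varepsilon$, then $(x_n,x_{n+1},z_{n+1})\in K$ by \eqref{eq:z} and \eqref{eq:x}, and so
\[
E_n-E_{n+1}\ \ge\ J_1(x_n,z_{n+1})-J_1(x_{n+1},z_{n+1})\ \ge\ \delta .
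\]
This can happen for at most $(E_0-\min J_1)/\delta$ values of $n$.
\end{proof}

\begin{remark}[Uniformity]\label{rem:uniform}
The set $K$, and with it the final bound, depends only on $J_1$, $E_0$ and $\varepsilon$. The same bound thus holds for all runs with initial energy at most $E_0$, whatever the proposals and the inner solver.
\end{remark}

\begin{remark}[Inexact latent steps]
Suppose that the equality in \eqref{eq:z} is relaxed to $\|\nabla_zJ_1(x_n,z_{n+1})\|\le\eta_n$. Take $\varepsilon>\eta>\limsup_n\eta_n$, and replace the equality in \eqref{eq:K} by $\|\nabla_zJ_1(u,z)\|\le\eta$. We still have $u\neq x$ on $K$, because $u=x$ would give $\|\nabla J_1(x,z)\|\le\eta<\varepsilon$. The rest of the proof applies unchanged to all large $n$, and yields
\[
\limsup_{n\to\infty}\|\nabla J_1(x_n,z_n)\|\le\limsup_{n\to\infty}\eta_n .
\]
In particular, Proposition~\ref{prop} remains true whenever $\eta_n\to0$.
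\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Need to test the gradient at the end of the step}\label{sec:output}

The energy $J_1(x,z)=x^2+(z^2-1)^2$ on $\R^2$ satisfies Assumption~\ref{ass} and is convex in $x$. From the non-stationary point $(0,\sqrt2)$, a gradient step in $z$ of size $1/4$ leads to $(0,0)$. This move satisfies \eqref{eq:z} and \eqref{eq:x}, and the energy equals $1$ at both points. So a large gradient at the start of a regular iteration forces no decrease. In particular, the theorems of Zangwill and Polak do not apply directly with $J_1$ as descent function and its stationary points as solution set.

\subsection{Need for a unique minimizer}

When both blocks are minimized globally, stationarity holds without any uniqueness assumption \cite{GS}. One might hope to shorten the proof by borrowing that argument. However, for Algorithm~\ref{alg} the conclusion fails without uniqueness, even under convexity in $x$. Consider on $\R^2$ the energy
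\[
J_1(x,z)=z(z^2-1)(x+z)+\bigl(\max\{x^2-1,0\}\bigr)^2 .
\]
It is $C^1$ and convex in $x$. It is also coercive, since Young's inequality $|xz^3|\le\frac14x^4+\frac34z^4$ gives
\[
J_1(x,z)\ge\tfrac34x^4+\tfrac14z^4-2x^2-z^2-xz .
\]
For $s=\pm1$, the function $J_1(\cdot,s)$ attains its minimum value $0$ on all of $[-1,1]$, and $\nabla_zJ_1(x,s)=2(x+s)$. Hence the sequence $x_n=z_n=(-1)^n$ satisfies \eqref{eq:z} and \eqref{eq:x} for every $n$. Yet $|\nabla_zJ_1|=4$ at both of its accumulation points.

\subsection{An explicit constant for isotropic Gaussian decoders}

The experiments of \cite{GAT} use, up to an additive constant,
\[
J_1(x,z)=\frac{\|Ax-y\|^2}{2\sigma^2}+\frac{\|x-\mu_\theta(z)\|^2}{2\gamma^2}+\frac{\|z\|^2}{2}
\]
with a $C^1$ decoder mean $\mu_\theta$. Here the standard sufficient-decrease computation gives a value for $\delta$. Let $\Lambda>0$ bound the operator norm of $D\mu_\theta(z)$ on $\{J_1\le E_0\}$. For $(u,x,z)\in K$ we have
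\[
\varepsilon\le\|\nabla_zJ_1(x,z)-\nabla_zJ_1(u,z)\|
=\gamma^{-2}\|D\mu_\theta(z)^T(u-x)\|\le\Lambda\gamma^{-2}\|u-x\| .
\]
Strong convexity in $x$ gives $J_1(u,z)-J_1(x,z)\ge\|u-x\|^2/(2\gamma^2)$. We may therefore take $\delta=\gamma^2\varepsilon^2/(2\Lambda^2)$, and the bound of Remark~\ref{rem:uniform} is of order $\varepsilon^{-2}$. This computation does not replace the general proof, since the assumptions of \cite{GAT} also allow energies such as $x^4+z^2$, which are not strongly convex in $x$.

\section{Conclusions and Future work}\label{sec:conclusion}

The convergence theorem for JPMAP comes down to one fact about a regular iteration: if its $x$-step does not lower the energy, then its output is stationary. Compactness makes this fact uniform, and the finite supply of energy finishes the proof.

\paragraph{Towards convergence of the whole sequence.}
Like the original result, Proposition~\ref{prop} does not assert that the iterates converge. Condition \eqref{eq:z} lets the latent variable jump between stationary points of equal energy, so such a statement would need further assumptions on the inner solver or on $J_1$.

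\end{document}
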